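\documentclass[abstract,DIV=12,11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Concept}{\mathcal{C}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Boost}{\textit{Boost}}
\newcommand{\Bag}{\textit{Bag}}

\title{A Short Proof of Optimal Weak to Strong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Larsen and Ritzert showed that a $\gamma$-weak learner whose hypotheses come from a class of VC-dimension $d$ can be turned into an efficient strong learner using $O(d/(\eps\gamma^2)+\ln(1/\delta)/\eps)$ samples. We prove this theorem in two short steps. First, adapting an argument of Hanneke and Shaeiri, we show that an average of AdaBoost runs on random halves of the data makes $O(d/\gamma^2)$ leave-one-out mistakes in expectation. Second, we repeatedly delete a random sample whose label is correctly predicted from the others, and let the resulting predictors vote. A single recursive inequality gives the high-probability bound. The proof needs no margin generalization bound, ghost sample or martingale concentration.
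\end{abstract}

\section{Introduction}

Can a learning algorithm that barely beats a coin flip be turned into one that is almost always right? This question of Kearns and Valiant~\cite{KV} was answered positively by Schapire~\cite{Schapire}, and the best known answer is the AdaBoost algorithm of Freund and Schapire~\cite{FS}. AdaBoost calls the weak learner on a sequence of reweightings of the training data and combines the results by a vote.

The amount of data needed for such a conversion depends on the advantage $\gamma$ of the weak learner, the VC-dimension $d$ of its hypotheses, the target error $\eps$ and the failure probability $\delta$. Larsen and Ritzert~\cite{LR} proved that
\begin{equation}\label{eq:opt}
  O\left(\frac{d}{\eps\gamma^2}+\frac{\ln(1/\delta)}{\eps}\right)
\end{equation}
samples suffice. They also gave a matching lower bound, a separate result that we do not revisit. The classic analysis of AdaBoost exceeds \eqref{eq:opt} by two logarithmic factors, and AdaBoost itself cannot avoid both~\cite{HLR}.

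In this work we give a proof of \eqref{eq:opt} that takes about a page. Besides the inequalities of Hoeffding and Markov, it uses two textbook facts: AdaBoost achieves large margins, and VC classes have small Rademacher complexity. Both are also used as black boxes in~\cite{LR}, and we include their proofs in the supplementary material.

\subsection{Weak and strong learners}

Let $\Concept$ be a class of concepts $c:\Xs\to\{-1,1\}$, one of which is the unknown target. A \emph{training set} is a finite sequence of samples $(x_i,y_i)$ with $y_i=c(x_i)$, possibly with repetitions. We write $S\sim\Dist^m$ if it consists of $m$ samples whose points are drawn independently from a distribution $\Dist$ over $\Xs$. The error of a hypothesis $h$ is $\Loss_\Dist(h)=\Pr_{x\sim\Dist}[h(x)\neq c(x)]$. We make the usual measurability assumptions.

\begin{definition}
An algorithm is a \emph{$\gamma$-weak learner} for $\Concept$ with base class $\Hyp$ if it outputs hypotheses $h:\Xs\to\{-1,1\}$ from $\Hyp$ and there are $m_0\in\mathbb{N}$ and a constant $\delta_0<1$ with the following property. For all $\Dist$ and all $c\in\Concept$, its output on $S\sim\Dist^{m_0}$ has error at most $1/2-\gamma$ with probability at least $1-\delta_0$.
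\end{definition}

\begin{definition}
An algorithm is a \emph{strong learner} for $\Concept$ with sample complexity $m(\eps,\delta)$ if for all $0<\eps,\delta<1$, all $\Dist$ and all $c\in\Concept$, its output on $S\sim\Dist^{m(\eps,\delta)}$ has error at most $\eps$ with probability at least $1-\delta$.
\end{definition}

As in~\cite{LR}, the probabilities in both definitions are over $S$ and the random choices of the algorithm. We prove the following.

\begin{theorem}[{Larsen and Ritzert~\cite[Theorem~1]{LR}}]\label{thm:main}
There is a universal constant $\alpha>0$ such that the following holds. From any $\gamma$-weak learner for $\Concept$, with $0<\gamma<1/2$ and a base class $\Hyp$ of VC-dimension $d$, one can construct a strong learner for $\Concept$ with
\[
  m(\eps,\delta)~\leq~\alpha\cdot\frac{d\gamma^{-2}+\ln(1/\delta)}{\eps}.
\]
\end{theorem}

Like the original learner, ours accesses $\Hyp$ only through the weak learner and runs in polynomial time if the weak learner does. We assume $d\geq1$ throughout. If $d=0$, then $\Hyp$ has a single member, which equals $c$ by the weak learning guarantee for point masses.

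\paragraph{Earlier proofs.}
The original proof has two parts. The first shows that all large-margin voting classifiers have error at most $1/200$ after $O(d\gamma^{-2}+\ln(1/\delta))$ samples. It combines random sparsification, the Littlewood--Offord lemma and a ghost sample. One can instead use the margin bound of Koltchinskii and Panchenko~\cite{KP}, which rests on symmetrization, contraction and bounded differences. The second part applies this bound to conditional distributions inside Hanneke's recursive sub-sampling scheme~\cite{Hanneke}. Larsen~\cite{Larsen} replaced that scheme by bagging, which gives a simpler algorithm but still an involved analysis. The recent refinement by da Cunha, Larsen and Zou~\cite{CLZ} keeps the two-part structure.

A majority of five~\cite{HLM} or three~\cite{HL} large-margin classifiers has optimal \emph{expected} error, which does not by itself give the dependence on $\delta$ in \eqref{eq:opt}. For three consistent classifiers from a VC class, Rawal and Zhivotovskiy~\cite{RZ} obtained the optimal high-probability bound by a moment recursion on top of uniform convergence.

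Another route to \eqref{eq:opt} bounds the VC-dimension of a partial concept class~\cite{AHHM} and runs the one-inclusion graph algorithm. Its leave-one-out guarantee is then converted to high probability by the forward and reverse martingale bounds of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{ACSZ}. As discussed in~\cite{CLZ}, that learner needs full knowledge of $\Hyp$ and can be computationally impractical.

\subsection{Main ideas and leave-one-out bounds}

Let $\Delta(\Hyp)$ be the set of convex combinations of hypotheses in $\Hyp$. A \emph{voting classifier} $f\in\Delta(\Hyp)$ predicts $\sign(f(x))$, where $\sign(0)=1$, and its \emph{margin} on $(x,y)$ is $yf(x)$. The weak learner enters our proof only through the following property of AdaBoost and its variants~\cite{SFBL,RW}.

\begin{fact}\label{fact:boost}
There is an algorithm $\Boost$ that, given $\gamma$ and a non-empty training set $S$, returns an $f\in\Delta(\Hyp)$ with margin at least $\gamma/2$ on every sample in $S$. In expectation, it calls the weak learner $O(\gamma^{-2}\ln(2|S|))$ times.
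\end{fact}

On the empty training set, we let $\Boost$ return the zero function. A \emph{random half} of $S$ is the subsequence obtained by keeping each sample independently with probability $1/2$. For non-empty $S$, define
\[
  \Bag(S)=\sign(f_1+\dots+f_k),\qquad k=\big\lceil 32\gamma^{-2}\ln(|S|+1)\big\rceil,
\]
where $f_1,\dots,f_k$ come from independent runs of $\Boost$ on independent random halves of $S$. Let $S^{-i}$ denote $S$ with its $i$-th sample deleted. Our first step shows that $\Bag$ predicts almost every label from the other samples.

\begin{theorem}\label{thm:loo}
There is a universal constant $\beta\geq1$ such that, with $D=\beta d\gamma^{-2}$, every training set $S$ of size $t\geq2$ satisfies
\[
  \sum_{i=1}^t~\Pr_{g\sim\Bag(S^{-i})}\big[g(x_i)\neq y_i\big]~\leq~D.
\]
\end{theorem}

This step is adapted from Hanneke and Shaeiri~\cite{HS}, the work closest to ours. They show that a majority of empirical risk minimizers over random halves makes $O(d)$ leave-one-out mistakes for a class of VC-dimension $d$. Their proof is by counting, and they remark that one can instead treat the coins that select the half as Rademacher signs. Montasser~\cite{Montasser} independently gave a leave-one-out analysis of bagging. We apply the remark of Hanneke and Shaeiri to real-valued margins. Because $\Bag$ averages the $f_j$ \emph{before} taking a sign, the quantity to bound is linear in the voting classifier, and passing from $\Hyp$ to $\Delta(\Hyp)$ costs nothing.

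The second step converts Theorem~\ref{thm:loo} into a high-probability bound. At this point, both~\cite{HS} and~\cite{Montasser} invoke the martingale argument of~\cite{ACSZ}, which analyzes a vote among predictors trained on nested subsets of the data. We keep the idea of such a vote but choose the subsets differently: \emph{a sample is deleted only when its label has just been predicted correctly from the rest.} By Theorem~\ref{thm:loo}, this restriction increases probabilities by a factor of at most $t/(t-D)$ when $t$ samples remain. On the other hand, a predictor with error $L$ is right on a fresh sample with probability $1-L\leq e^{-L}$. Multiplying these two estimates is the whole analysis.

Charging an inaccurate predictor for being right on unseen data is familiar from sample compression~\cite{LW,BHMZ}. To our knowledge, the deletion rule and its analysis are new. They replace both martingale bounds of~\cite{ACSZ} by one induction, and they do not require the predictor to be invariant under permutations of its input.

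Section~\ref{sec:loo} proves Theorem~\ref{thm:loo}. Section~\ref{sec:strong} gives the algorithm and proves Theorem~\ref{thm:main}.

\section{A leave-one-out bound for voting classifiers}\label{sec:loo}

The VC-dimension is used exactly once, through the classic bound on Rademacher complexity (see e.g.~\cite[Section~8.3]{Vershynin}).

\begin{fact}\label{fact:rad}
There is a universal constant $\kappa$ such that for every class $\Hyp$ of VC-dimension $d\geq1$ and all points $x_1,\dots,x_q$, not necessarily distinct, a uniformly random $\sigma\in\{-1,1\}^q$ satisfies
\[
  \E\Big[\sup_{h\in\Hyp}\Big|\sum_{i=1}^q\sigma_ih(x_i)\Big|\Big]~\leq~\kappa\sqrt{dq}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
Fix $S$. Draw $\sigma\in\{-1,1\}^t$ uniformly and let $f$ be the output of $\Boost$ on the samples with $\sigma_i=1$. Define
\[
  \mu_i=\E\big[y_if(x_i)\mid\sigma_i=-1\big]
  \qquad\text{and}\qquad
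  M=\{i:\mu_i\leq\gamma/4\}.
\]
Note that $M$ is not random. If $\sigma_i=1$, then $y_if(x_i)\geq\gamma/2$ by Fact~\ref{fact:boost}. Hence every $i\in M$ has
\[
  \E\big[\sigma_iy_if(x_i)\big]~\geq~\frac12\cdot\frac\gamma2-\frac12\cdot\frac\gamma4~=~\frac\gamma8.
\]
We sum over $M$. Since $f\in\Delta(\Hyp)\cup\{0\}$ and the signs $\sigma_iy_i$ are independent and uniform, Fact~\ref{fact:rad} gives
\[
  \frac{\gamma|M|}{8}
  ~\leq~\E\Big[\sum_{i\in M}\sigma_iy_if(x_i)\Big]
  ~\leq~\E\Big[\sup_{h\in\Hyp}\Big|\sum_{i\in M}\sigma_iy_ih(x_i)\Big|\Big]
  ~\leq~\kappa\sqrt{d|M|}.
\]
Thus $|M|\leq64\kappa^2d\gamma^{-2}$.

Now let $i\notin M$. Conditioned on $\sigma_i=-1$, the input to $\Boost$ is a random half of $S^{-i}$. The margins $y_if_1(x_i),\dots,y_if_k(x_i)$ in a run of $\Bag(S^{-i})$ are therefore independent variables in $[-1,1]$ with mean $\mu_i>\gamma/4$. A mistake on $x_i$ requires their sum to be at most $0$. By Hoeffding's inequality, this has probability at most $\exp(-k\gamma^2/32)\leq1/t$. The sum in the theorem is thus at most $|M|+1$, and we may take $\beta=64\kappa^2+1$.
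\end{proof}

\section{From leave-one-out to strong learning}\label{sec:strong}

Our strong learner is Algorithm~\ref{alg:main}. It deletes half of the samples one at a time, renumbering the remaining ones after each deletion. We call one execution of the body of the repeat loop a \emph{trial}. Every trial uses fresh randomness.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwIn{Training set $S$ of $m=2n$ samples.}
  \For{$t=2n,\,2n-1,\,\dots,\,n+1$}{
    \Repeat{$g(x_i)=y_i$}{
      Draw $i$ uniformly from $\{1,\dots,t\}$ \tcp*{here $|S|=t$}
      $g\gets\Bag(S^{-i})$ \tcp*{train without sample $i$}
    }
    $g_t\gets g$ and $S\gets S^{-i}$ \tcp*{keep the predictor, delete the sample}
  }
  \Return $h=\sign(g_{n+1}+\dots+g_{2n})$\;
  \caption{Weak to strong learning by deleting predictable samples}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:error}
Let $D=\beta d\gamma^{-2}$ be as in Theorem~\ref{thm:loo} and let $n\geq2D$. For every distribution $\Dist$, every $c\in\Concept$ and every $0<\delta<1$, the output $h$ of Algorithm~\ref{alg:main} on $S\sim\Dist^{2n}$ satisfies
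\[
  \Loss_\Dist(h)~\leq~\frac{4D+2\ln(1/\delta)}{n}
\]
with probability at least $1-\delta$.
\end{theorem}

Theorem~\ref{thm:main} follows by taking $n=\lceil(4D+2\ln(1/\delta))/\eps\rceil$, which is at least $2D$.

\subsection{Proof of the strong learning guarantee}

We bound an exponential moment of the total error of the voters.

\begin{lemma}\label{lem:moment}
In the setting of Theorem~\ref{thm:error}, we have $\E\big[\exp\big(\sum_{t=n+1}^{2n}\Loss_\Dist(g_t)\big)\big]\leq e^{2D}$.
\end{lemma}

\begin{proof}
For a fixed training set $S$ of size $t\in\{n,\dots,2n\}$, let $W(S)$ be the expectation of $\exp\big(\sum_{s=n+1}^t\Loss_\Dist(g_s)\big)$ when the for loop is started at $t$ with the set $S$. In particular, $W(S)=1$ if $t=n$. Put $\Phi_t=\E_{S\sim\Dist^t}[W(S)]$. Then $\Phi_n=1$, and we must bound $\Phi_{2n}$.

Fix $S$ of size $t>n$, and let $(i,g)$ be the outcome of a single trial. By Theorem~\ref{thm:loo}, the event $g(x_i)=y_i$ has probability at least $1-D/t>0$. The pair that ends the repeat loop is distributed as $(i,g)$ conditioned on this event. Therefore
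\begin{equation}\label{eq:step}
  W(S)~\leq~\frac{t}{t-D}\cdot\E_{i,g}\Big[\mathbf{1}\{g(x_i)=y_i\}\;e^{\Loss_\Dist(g)}\;W(S^{-i})\Big].
\end{equation}
Now average \eqref{eq:step} over $S\sim\Dist^t$. The trial on the right is not conditioned on anything, so $i$ is independent of $S$. Hence $S^{-i}\sim\Dist^{t-1}$, and $x_i\sim\Dist$ is independent of the pair $(S^{-i},g)$. Integrating out $x_i$ turns the indicator into $1-\Loss_\Dist(g)$. Since $(1-u)e^u\leq1$ for all $u$, we get
\[
  \Phi_t~\leq~\frac{t}{t-D}\cdot\E\Big[\big(1-\Loss_\Dist(g)\big)\,e^{\Loss_\Dist(g)}\;W(S^{-i})\Big]~\leq~\frac{t}{t-D}\cdot\Phi_{t-1}.
\]
Finally, $t-D\geq n/2$ gives $t/(t-D)\leq1+2D/n$, and so $\Phi_{2n}\leq(1+2D/n)^n\leq e^{2D}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
By Lemma~\ref{lem:moment} and Markov's inequality, $\sum_t\Loss_\Dist(g_t)\leq2D+\ln(1/\delta)$ with probability at least $1-\delta$. Wherever $h$ errs, at least $n/2$ of the $g_t$ err. Hence $\Loss_\Dist(h)\leq(2/n)\sum_t\Loss_\Dist(g_t)$.
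\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Running time.}
A trial succeeds with probability at least $1-D/t\geq1/2$, so the expected number of trials is at most $m$. This amounts to $O(m\gamma^{-2}\ln m)$ runs of $\Boost$, each on at most $m$ samples. The only loops of unbounded length are the repeat loop and the retries of the weak learner inside $\Boost$. In both, every attempt succeeds with at least constant probability. Aborting when such a loop exceeds $O(\ln(m/(\gamma\delta)))$ attempts makes the running time polynomial in the worst case. By a union bound, this adds at most $\delta$ to the failure probability, which affects only the constant $\alpha$.

\section{Conclusion}

We derived the optimal sample complexity of weak to strong learning from one application of the Rademacher bound and one induction. The induction uses nothing about $\Bag$ except Theorem~\ref{thm:loo}. It therefore turns any binary learner with at most $D$ expected leave-one-out mistakes on every training set into one with error at most $(8D+4\ln(1/\delta))/m$, with probability at least $1-\delta$, for every even $m\geq4D$.

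Our algorithm is designed for a short analysis rather than for speed. It runs AdaBoost more often than the roughly $m^{0.79}$ times in~\cite{LR} or the $O(\ln(m/\delta))$ times in~\cite{Larsen}. Like the learner of~\cite{LR}, it outputs a majority of majorities. Is there an equally short proof for a learner that runs AdaBoost a constant number of times, or for one that outputs a single voting classifier?

\appendix
\section*{Supplementary material}

\section{Proofs of the two textbook facts}

Both arguments are standard and are included only for completeness.

\subsection{Large margins}

\begin{proof}[Proof of Fact~\ref{fact:boost}]
We run AdaBoost with fixed step size $\gamma$ for $T=\lceil2\gamma^{-2}\ln(2|S|)\rceil$ rounds. After $j$ rounds, sample $i$ has weight $w_j(i)=\exp\big(-\gamma y_i\sum_{l\leq j}h_l(x_i)\big)$. Let $Z_j=\sum_iw_j(i)$, so that $Z_0=|S|$.

In round $j$, call the weak learner on $m_0$ independent draws from the distribution $w_{j-1}/Z_{j-1}$ over $S$, and compute the error of its output under this distribution. Retry until the error is at most $1/2-\gamma$, and call the result $h_j$. This takes at most $1/(1-\delta_0)$ calls in expectation.

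The weighted average of $y_ih_j(x_i)$ is at least $2\gamma$. Since $e^{-u}\leq1-u+u^2$ for $|u|\leq1$, we get $Z_j\leq(1-2\gamma^2+\gamma^2)Z_{j-1}$. For $f=\frac1T\sum_jh_j$ and every $i$, it follows that
\[
  \exp\big(-\gamma T\,y_if(x_i)\big)~\leq~Z_T~\leq~|S|\exp(-\gamma^2T).
\]
Hence $y_if(x_i)\geq\gamma-\ln|S|/(\gamma T)\geq\gamma/2$.
\end{proof}

\subsection{Rademacher complexity}

We use Dudley's chaining argument~\cite{Dudley} and two elementary estimates (see e.g.~\cite{SB}). By the Sauer--Shelah lemma, $\Hyp$ induces at most $(es/d)^d$ sign patterns on any sequence of $s\geq d$ points. By Massart's lemma, a finite set $U$ of vectors of Euclidean norm at most $r$ satisfies $\E[\max_{u\in U}|\langle\sigma,u\rangle|]\leq r\sqrt{2\ln(2|U|)}$.

\begin{proof}[Proof of Fact~\ref{fact:rad}]
Let $V=\{(h(x_1),\dots,h(x_q)):h\in\Hyp\}$. For $j\geq0$, let $V_j\subseteq V$ be a maximal set whose pairwise Hamming distances exceed $2^{-j}q$. Then $|V_0|=1$, and $V_j=V$ once $2^j>q$.

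Write $|V_j|=e^{ad}$. We claim that $a\leq2j+6$, and may assume $a\geq1$. Draw $s=\lceil2^{j+1}ad\rceil$ coordinates independently and uniformly. Two distinct members of $V_j$ agree on all of them with probability at most $\exp(-2^{-j}s)\leq|V_j|^{-2}$. Some choice of coordinates therefore distinguishes all members of $V_j$, and the Sauer--Shelah lemma gives $e^a\leq es/d\leq e\,2^{j+2}a$. Since $a\leq e^{a/2}$, the claim follows.

For $j\geq1$, maximality of $V_{j-1}$ lets us assign to each $v\in V_j$ a parent in $V_{j-1}$ at Hamming distance at most $2^{1-j}q$. The difference between $v$ and its parent has squared Euclidean norm at most $2^{3-j}q$, and there are at most $|V_j|$ such differences at level $j$. Every vector in $V$ is the member of $V_0$ plus one difference from each level. Applying Massart's lemma at each level gives
\[
  \E\Big[\max_{v\in V}|\langle\sigma,v\rangle|\Big]
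  ~\leq~\sqrt q+\sum_{j\geq1}\sqrt{2^{3-j}q\cdot2(2j+7)d}
  ~\leq~\kappa\sqrt{dq},
\]
where $\kappa=1+4\sum_{j\geq1}\sqrt{(2j+7)2^{-j}}<\infty$.
\end{proof}

\end{document}
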